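# Co-occurrence Decay Determines How Far Hierarchical Concept Geometry Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Nava and Wyart model the Gram matrix of word embeddings by a positive decreasing function of distance on a taxonomy. On perfect trees, they show that the dominant split modes are ordered from coarse to fine among themselves. Their general theorem does not exclude other eigenvectors appearing first. Under the same assumption, we prove that the root split always follows the leading eigenvector immediately. We also show that, on a $b$-ary tree, between $b^j$ and $1+b+\dots+b^j$ eigenvalues exceed that of the dominant depth-$j$ splits. Both bounds are attained throughout the upper half of the tree. We then determine, up to an additive constant, how many levels appear in uninterrupted order. For depth $L$, this is $L/2$ under fast decay, $2L/3$ for the critical exponential, $L$ for slower exponentials, and $\log_b L$ for power laws. Finally, we prove a coarse-to-fine theorem on arbitrary irregular trees. We show that the second eigenvector changes sign across at most one edge of every tree if and only if the kernel is exponential off the diagonal.

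## 1 Introduction

Word embeddings reflect the way concepts nest inside one another. In a taxonomy of organisms, one principal component separates plants from animals, and later ones separate birds from fish or trees from flowers. Nava and Wyart [1] call this *hierarchical splitting geometry*. They trace it to a statistical fact: words co-occur less as their distance in the taxonomy grows.

Their analysis uses the symmetry of a perfect tree. The Gram matrix breaks into a *scaling block*, whose eigenvectors depend only on depth, and *split blocks*, whose eigenvectors contrast sibling subtrees. Their main result, Theorem 2 of [1], places the top eigenvalue in the scaling block and shows that the leading eigenvalues of the split blocks weakly decrease down the tree.

Two questions remain. First, each block has further eigenvectors, and these compete with the dominant splits for the top of the spectrum. For a general decreasing kernel, the results of [1] do not decide whether even the second eigenvector is a split. Second, real taxonomies are irregular, and the block decomposition is then unavailable.

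We address both questions. A reflection argument bounds the competing modes for every decreasing kernel (Theorem 1). The length of the uninterrupted coarse-to-fine sequence then depends on the rate of decay, with a threshold at $b^{-d/2}$ (Theorem 2). On an arbitrary tree, each branch has a strength that decreases down the taxonomy and limits which eigenvectors can resolve it (Theorem 3). An exact sign pattern on all trees, however, forces exponential decay (Theorem 4).

## 2 Related work

**Hierarchical representations.** The closest work is [1], whose model and block decomposition we use. It bounds the non-leading scaling eigenvalues only for a single exponential kernel, by a rank-one identity. Saxe et al. [2], Storan et al. [3, Appendix D.5] and Garnier-Brun et al. [4] study hierarchical spectra when only the leaves are observed. On a regular tree the blocks are then scalar, so the competition studied here does not arise. Our threshold is the Kesten–Stigum threshold [5], which also governs the growth of the leaf eigenvalues in [4].

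**Second eigenfunctions and Toeplitz matrices.** Theorem 1 is a tree analogue of the Bañuelos–Kulczycki conjecture that second eigenfunctions of the fractional Laplacian in a ball are antisymmetric. That conjecture was proved by Fall et al. [6] and Benedikt et al. [7]. From these works we borrow the ideas of differentiating a radial solution and of reflecting it about an off-center mirror. The proof of Theorem 2 uses the spherical transform on trees [8] and eigenvalue asymptotics of Kac–Murdock–Szegő type [9]. We prove the forms we need.

**Sign patterns on trees.** The inverse of an exponential tree kernel is supported on the diagonal and the edges [10], so Fiedler's theory of acyclic matrices [11] applies to it. Our statements about exponential kernels on irregular trees are instances of that theory and of the Perron-branch method of Kirkland, Neumann and Shader [12]. Aizenbud et al. [13] use a related sign property to recover latent trees. On irregular trees, our contributions are the statements for general kernels and the converse in Theorem 4.

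## 3 Theory

### 3.1 From co-occurrence statistics to spectral blocks

We adopt the noiseless model of [1]. Words are the nodes of a finite rooted tree, and the normalized co-occurrence matrix is
$$M_{ij}=f(\operatorname{dist}(i,j)).$$
The embedding coordinates are its leading eigenvectors, scaled by the square roots of their positive eigenvalues.

**Assumption 1 (Positive decaying kernel).** The kernel $f:\{0,1,2,\dots\}\to\mathbb R$ satisfies $f(d)>f(d+1)>0$ for all $d$.

**Block structure.** We use the following result [1, Appendix B]. Suppose the tree is *spherically symmetric*, meaning that the number of children of a node depends only on its depth. Then, for any real $f$, the space of node vectors is an orthogonal sum of $M$-invariant subspaces:

- the *scaling space* of functions of depth;
- for each internal node $u$, the *split space* of vectors that are supported strictly below $u$, are constant on each level of each child subtree, and sum to zero on every level.

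In Sections 3.2 and 3.3 the tree is perfect and $b$-ary, with $b\ge2$ and depth $L\ge1$. On the scaling space, $M$ acts as an $(L+1)\times(L+1)$ matrix $A^{\rm sc}$. On the split space of a node of height $h$, it acts as $b-1$ copies of an $h\times h$ matrix $A^{(h)}$. We list their eigenvalues in decreasing order as $\lambda_k^{\rm sc}$ and $\lambda_k^{(h)}$, and put
$$\mu_h:=\lambda_1^{(h)}.$$
The leading eigenvectors within a split space are its *dominant splits*.

### 3.2 Sharp ordering for every decreasing kernel

**Theorem 1 (Position of the dominant splits).** *Under Assumption 1:*

1. *We have $\lambda_1^{\rm sc}>\mu_L>\lambda_2^{\rm sc}$, and eigenvectors $2,\dots,b$ of $M$ span exactly the dominant root splits. These splits are also the only maximizers of $v^\top Mv/\|v\|^2$ among vectors of zero sum.*
2. *We have $\mu_L>\dots>\mu_1$. For $1\le h\le L$,*
$$\lambda_k^{\rm sc}<\mu_h\quad(k\ge L-h+2),\qquad \lambda_k^{(H)}<\mu_h\quad(h<H\le L,\ k\ge H-h+1).$$
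3. *For $0\le j<L$, the number $N_j$ of eigenvalues of $M$ greater than $\mu_{L-j}$, counted with multiplicity, satisfies*
$$b^j\le N_j\le 1+b+\dots+b^j.$$
4. *If $j\le L/2$, each bound in item 3 is attained by a kernel satisfying Assumption 1. For every $j<L$, some such kernel comes within $j$ of the upper bound.*

**Interpretation.** Monotone decay alone makes the root split the first contrast in the embedding. When $M$ is the Gram matrix, it is the first principal component after centering. The number of eigenvalues ahead of the depth-$j$ splits never exceeds the number of concepts of depth at most $j$. However, item 4 with $j=1$ shows that the splits of the root's children need not come directly after the root split. That requires more information about the decay.

### 3.3 How many levels appear in order

For $L\ge2$, the largest non-leading eigenvalue of any block is $\omega_L:=\max(\lambda_2^{\rm sc},\lambda_2^{(L)})$, by interlacing. Define the *resolved depth*
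$$D_L:=\#\{h\in\{1,\dots,L\}:\mu_h>\omega_L\}.$$
The first $b^{D_L}$ eigenvectors are the positive scaling mode followed, without interruption, by the dominant splits at depths $0,1,\dots,D_L-1$.

**Theorem 2 (Resolved depth).** *Under Assumption 1, with implied constants depending only on $f$ and $b$:*

1. *Always $D_L\ge1$. For each $L\ge2$, some kernel has $D_L=1$.*
2. *If $f(d)=\int x^d\,d\nu(x)$ for a finite positive measure $\nu$ on $(0,b^{-1/2})$, then $D_L\ge\lfloor L/2\rfloor+1$ for every $L\ge 2$.*
3. *If $\sum_d d^5b^{d/2}f(d)<\infty$, then $D_L=L/2+O(1)$.*
4. *If $f(d)=\alpha x^d$, then*
$$D_L=\begin{cases}L/2+O(1),&bx^2<1,\\ 2L/3+O(1),&bx^2=1,\\ L-O(1),&bx^2>1.\end{cases}$$
5. *If $f(d)=x_1^d+x_2^d$ with $b^{-1/2}<x_2<x_1<1$, then*
$$D_L=\Big(1-\frac{\log(bx_2^2)}{\log(bx_1^2)}\Big)L+O(1).$$
6. *If $f(d)=\alpha(1+d)^{-\beta}$, then $D_L=\log_bL+O(1)$.*

**Interpretation.** Under fast decay, half of the hierarchy appears in exact order, whatever the shape of the kernel. Item 3 shows that the fraction $1/2$ in item 2 is optimal. Item 5 shows that the endpoint $b^{-1/2}$ is optimal, since any larger endpoint allows an arbitrarily small fraction.

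The exponential fitted in [1] has $x=e^{-1.235}$, so item 2 applies to it for all $b\le11$. The power law fitted there as a control falls under item 6. The two fits therefore predict very different spectra on deep trees.

### 3.4 Irregular trees

Now let the rooted tree be arbitrary. For a non-root node $c$ with parent $u$, let $T(c)$ consist of $c$ and its descendants. Define the *branch kernel*
$$K^c_{ij}:=f(\operatorname{dist}(i,j))-f(\operatorname{dist}(i,u)+\operatorname{dist}(u,j)),\qquad i,j\in T(c).$$
Its largest eigenvalue $\rho_c$ is the *strength* of the branch.

**Theorem 3 (Coarse-to-fine structure without symmetry).** *Under Assumption 1, on every finite rooted tree:*

1. *Each $K^c$ has positive entries, and $\rho_{c'}<\rho_c$ whenever $c'$ is a proper descendant of $c$. On a spherically symmetric tree, if $c$ has a sibling, then $\rho_c$ is the dominant split eigenvalue at its parent.*
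2. *For $\tau>0$, let $Q_\tau$ be the orthogonal projection onto the span of the vectors $e_i-e_j$, where $i,j$ have equal depth and lie in a common branch of strength at most $\tau$. If $v$ is a combination of eigenvectors with eigenvalues at least $\lambda>0$, then*
$$\|Q_\tau v\|\le\frac{\tau}{\lambda}\|v\|.$$
3. *Let $f(d)=\alpha x^d$ and $Mv=\lambda v$. Suppose $v$ is not identically zero on $T(c)\cup\{u\}$, where $u$ is the parent of $c$. On this set, $v$ has one strict sign if $\lambda>\rho_c$, and takes both signs if $\lambda<\rho_c$.*

Item 1 extends the ordering in [1] from constant branching to all spherically symmetric trees. Item 2 says that leading eigenvectors barely distinguish same-depth concepts within a weak branch. It needs neither a spectral gap nor closeness to a regular tree.

Exact sign statements are a different matter. Say that $v$ *cuts* an edge $ij$ if $v_iv_j<0$.

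**Theorem 4 (Exact splitting characterizes exponential decay).** *Under Assumption 1, the following are equivalent.*

- *(a) There are $\alpha>0$ and $x\in(0,1)$ with $f(d)=\alpha x^d$ for all $d\ge1$.*
- *(b) On every finite tree and for every $k$, each eigenvector for the $k$-th largest eigenvalue cuts at most $k-1$ edges.*
- *(c) On every finite tree whose second largest eigenvalue is simple, its eigenvector cuts at most one edge.*

## 4 Limitations

The results concern the mean co-occurrence model. We report no experiments and make no claim about transformer training. For $j>L/2$, we determine the largest possible $N_j$ only to within $j$. For general kernels on irregular trees, Theorem 3 excludes fine contrasts from the top of the spectrum but does not guarantee that a given coarse contrast appears there. The counterexamples in Theorem 4 use nodes of large degree.

## 5 Conclusion

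On a perfect tree, decay of co-occurrence forces the root split to be the first contrast and confines every later dominant split to an explicit range of positions. The rate of decay determines how long the order remains exact. On irregular trees, branch strengths retain a coarse-to-fine order for every decreasing kernel, while an exact single split is special to the exponential.

## Appendix A. Proofs for perfect trees

**Proof map.** Appendix A.1 computes the blocks, A.2 proves the reflection lemma, and A.3 deduces Theorem 1. Appendices A.4 and A.5 prove Theorem 2. Appendix B proves Theorems 3 and 4.

**Assumption map.**

| Result | Tree | Kernel |
|---|---|---|
| Lemmas 1 and 2 | branching $b\ge1$ | strictly decreasing, any sign |
| Theorem 1 | perfect, $b\ge2$ | Assumption 1 |
| Theorem 2 | perfect, $b\ge2$ | as stated in each item |
| Theorems 3 and 4 | arbitrary | Assumption 1; exponential in item 3 of Theorem 3 |

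### A.1 Closed-form block entries

In any tree, let $c$ have parent $u$. For $j\in T(c)$ and any node $i$,
$$M_{ij}=f(\operatorname{dist}(i,u)+\operatorname{dist}(u,j))+\mathbf 1[i\in T(c)]\,K^c_{ij}.\tag{1}$$
The first term annihilates the split space of $u$. Hence, if $u$ has height $h$ in a perfect tree, $A^{(h)}$ is the matrix of $K^c$ on functions of depth, in the basis of normalized level indicators. We index these levels by their distance $r=1,\dots,h$ from $u$.

**Lemma 1 (Blocks and strict interlacing).** *Let $b\ge1$, let $f$ be strictly decreasing, and put $a_n:=b^{n/2}(f(n)-f(n+2))$. Then*
$$A^{(h)}_{rs}=\sum_{t=1}^{\min(r,s)}a_{r+s-2t},\qquad A^{\rm sc}=(0\oplus A^{(L)})+\big(b^{(l+m)/2}f(l+m)\big)_{l,m=0}^L.\tag{2}$$
*The eigenvalue $\mu_h$ of $A^{(h)}$ is simple, with a positive eigenvector, and $\lambda_2^{(h+1)}<\mu_h<\mu_{h+1}$.*

*Proof.* Take $i,j\in T(c)$ on levels $r,s$, and count each node as its own ancestor. By telescoping, $K^c_{ij}$ is the sum of $f(r+s-2t)-f(r+s-2t+2)$ over the common ancestors $w\in T(c)$ of $i$ and $j$, where $t$ is the level of $w$. For each $t$ there are $b^{t-1}b^{r-t}b^{s-t}$ triples $(w,i,j)$. Multiplying by the normalization $b^{-(r+s-2)/2}$ gives the first formula. The second follows from (1) at the root. Both formulas hold for any real $f$.

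Since $a_n>0$, the Perron–Frobenius theorem applies to $A^{(h)}$. Let $\varphi>0$ be its leading eigenvector. The matrix $A^{(h+1)}$ borders $A^{(h)}$ with a positive column $p$. Suppose $(v,t)$ were an eigenvector of $A^{(h+1)}$ for $\mu_h$. Pairing the first $h$ equations with $\varphi$ gives $t\,\varphi^\top p=0$, so $t=0$ and $v$ is a nonzero multiple of $\varphi$. The last equation then gives $p^\top\varphi=0$, which is false. Hence both Cauchy interlacing inequalities around $\mu_h$ are strict. ∎

### A.2 Reflection across an edge

Let $X$ be the infinite $(b+1)$-regular tree, and let $B$ be its ball of radius $h\ge1$ about a node $o$. The ball consists of $o$ and $b+1$ perfect $b$-ary branches of height $h-1$. Let $\varphi$ be the positive eigenvector of their common branch kernel. By uniqueness, $\varphi$ depends only on depth, so its eigenvalue is $\mu_h$.

**Lemma 2 (Reflection).** *Let $b\ge1$ and let $f$ be strictly decreasing. Every vector $v$ on $B$ with zero sum satisfies*
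$$v^\top Mv\le\mu_h\|v\|^2.$$
*Equality holds exactly when $v(o)=0$ and $v=t_a\varphi$ on the $a$-th branch, with $\sum_at_a=0$.*

*Proof.* The ball is spherically symmetric. Its split blocks are $A^{(h)}$ at $o$ and, if $b\ge2$, the blocks $A^{(h')}$ with $h'<h$ elsewhere. All split vectors have zero sum. By Lemma 1, it suffices to show that the maximum $\lambda$ of the Rayleigh quotient over *radial* vectors of zero sum is less than $\mu_h$.

Write $|i|=\operatorname{dist}(i,o)$. Let $v(i)=\psi(|i|)$ be a maximizer, extended by zero to $X$. Since $M$ preserves radial vectors, there is a Lagrange multiplier $\lambda'$ with
$$\sum_{j\in X}f(\operatorname{dist}(i,j))v(j)=\lambda v(i)+\lambda'\qquad(i\in B).\tag{3}$$
The profile $\psi$ takes both signs. Replacing $v$ by $-v$ if necessary, assume $\psi(h)\le0$.

Choose a neighbor $o'$ of $o$, and let $Y$ be the component of $o$ after deleting the edge $oo'$. Let $i\mapsto\bar i$ be an involutive automorphism of $X$ exchanging $o$ and $o'$. For $i,j\in Y$ we have $|\bar i|=|i|+1$ and $\operatorname{dist}(\bar i,j)=|i|+|j|+1$. On $Y$, define
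$$w(i):=v(i)-v(\bar i)=\psi(|i|)-\psi(|i|+1),$$
$$P_{ij}:=f(\operatorname{dist}(i,j))-f(|i|+|j|+1)>0.$$
Let $Y_0=\{i\in Y:|i|\le h-1\}$. For $i\in Y_0$, equation (3) holds at both $i$ and $\bar i$. Subtracting gives
$$\lambda w(i)=\sum_{j\in Y}P_{ij}w(j)\qquad(i\in Y_0).\tag{4}$$

Put $z=\max(w,0)$. It is supported in $Y_0$, because $\psi(h)\le0$. It is nonzero, because $\psi$ is positive at some radius less than $h$. Multiply (4) by $z(i)$, sum over $i$, and use $w\le z$ to obtain
$$\lambda\|z\|^2\le z^\top Pz.$$

The set $Y_0$ is a perfect $b$-ary tree of height $h-1$. Its branch kernel is
$$K_{ij}=f(\operatorname{dist}(i,j))-f(|i|+|j|+2)>P_{ij}.$$
Therefore $\lambda\|z\|^2<z^\top Kz\le\mu_h\|z\|^2$. ∎

### A.3 Proof of Theorem 1: position of the dominant splits

**Item 1.** Embed the perfect tree in the ball of radius $L$, as the center together with $b$ branches, and extend vectors by zero. Lemma 2 shows that the maximum Rayleigh quotient over zero-sum vectors is $\mu_L$, attained only by dominant root splits.

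The zero-sum functions of depth have codimension one in the scaling space, and no nonzero one is a split. Courant–Fischer therefore gives $\lambda_2^{\rm sc}<\mu_L$. The top eigenvalue of $M$ is simple and has a positive eigenvector, so it is $\lambda_1^{\rm sc}$ and exceeds $\mu_L$. All remaining split eigenvalues are below $\mu_L$ by Lemma 1.

**Item 2.** Lemma 1 gives the strict ordering of the $\mu_h$. Deleting the last $L-h$ rows and columns of $A^{\rm sc}$ leaves the scaling block for depth $h$. By interlacing, $\lambda^{\rm sc}_{L-h+2}$ is at most the second eigenvalue of that block, which is less than $\mu_h$ by item 1. Similarly, $\lambda^{(H)}_{H-h+1}\le\lambda_2^{(h+1)}<\mu_h$.

**Item 3.** Depth $i$ contributes $(b-1)b^i$ copies of $A^{(L-i)}$. For $i<j$, each copy has between $1$ and $j-i$ eigenvalues above $\mu_{L-j}$. For $i\ge j$ it has none. The scaling block has between $1$ and $j+1$. Summing,
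$$b^j=1+\sum_{i<j}(b-1)b^i\le N_j\le j+1+\sum_{i<j}(b-1)b^i(j-i)=\sum_{i=0}^jb^i.$$

**Item 4.** The case $j=0$ is immediate. For $1\le j\le L/2$, the lower bound is attained by the kernels in item 2 of Theorem 2, whose proof does not use the present item.

For the upper bound, put $h=L-j\ge L/2$ and $f_0(d)=\mathbf 1[d\le2h]$. Call a symmetric $2m\times2m$ matrix *anti-triangular* if its $(r,s)$ entry is zero for $r+s\le2m$ and nonzero for $r+s=2m+1$. Such a matrix is nonsingular, and its quadratic form vanishes on an $m$-dimensional subspace. It thus has $m$ eigenvalues of each sign.

For $f_0$, the entry $A^{(H)}_{rs}$ is zero when $r+s\le2h$ and positive when $r+s=2h+1$. Hence $\mu_h=0$. For $h<H\le L$, the block $A^{(H)}$ is anti-triangular on its last $2(H-h)$ indices and zero elsewhere. It has $H-h$ positive eigenvalues.

Likewise, the scaling block of $1-f_0$ is anti-triangular on the last $2j$ levels and zero elsewhere. These levels exclude level $0$. The constant kernel has scaling form $(\sum_lb^{l/2}v_l)^2$. In the coordinates $(\sum_lb^{l/2}v_l,v_1,\dots,v_L)$, the two forms involve disjoint variables. So the scaling block of $f_0$ has $j+1$ positive eigenvalues.

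These eigenvalues remain strictly above $\mu_h$ for $f=f_0+\varepsilon2^{-d}$ with small $\varepsilon>0$. This kernel satisfies Assumption 1 and attains the upper bound.

For general $j$, put $h=L-j$ and start with any kernel satisfying Assumption 1. Successively for $H=h+1,\dots,L$, add $C_H\mathbf 1[d\le2H-1]$. By (2), this leaves the smaller split blocks unchanged and alters $A^{(H)}$ only by increasing its last diagonal entry. Suppose $A^{(H-1)}-\mu_hI$ is positive definite on a subspace of dimension $H-1-h$. For large $C_H$, the matrix $A^{(H)}-\mu_hI$ is then positive definite on the span of that subspace and $e_H$. By induction, every split block attains its maximal count. The scaling block falls short of its maximum by at most $j$. ∎

### A.4 The exponential blocks

Let $f(d)=x^d$ with $0<x<1$, and put $y=\sqrt b\,x$. Then $a_n=(1-x^2)y^n$. For $y\ne1$, formula (2) gives
$$A^{(h)}_{rs}=\gamma\,(y^{|r-s|}-y^{r+s}),\qquad A^{\rm sc}_{lm}=\gamma y^{|l-m|}-(\gamma-1)y^{l+m},\qquad \gamma:=\frac{1-x^2}{1-y^2}.\tag{5}$$

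For every $y$, let $U_{rt}=y^{r-t}\mathbf 1[t\le r]$. Formula (2) also gives
$$A^{(h)}=(1-x^2)UU^\top,\qquad A^{\rm sc}=U\operatorname{diag}(1,1-x^2,\dots,1-x^2)U^\top.$$
Both blocks are therefore positive definite. Since $(U^{-1}v)_r=v_r-yv_{r-1}$, a block $A$ of size $H$ satisfies
$$(1-x^2)A^{-1}=(1+y^2)I-yJ_H(p,y).\tag{6}$$
Here $J_H(p,q)$ is the adjacency matrix of the $H$-node path, with $p$ added to the first diagonal entry and $q$ to the last. We have $p=0$ for split blocks and $p=y/b<1$ for the scaling block.

**Lemma 3 (Eigenvalues of the path matrix).** *Fix $p\in[0,1)$ and $q\in[0,1]$. The eigenvalues of $J_H(p,q)$ are $2\cos\theta_k$, with $0<\theta_1<\dots<\theta_H<\pi$ and*
$$\theta_k=\frac{k\pi}{H+O(1)}\quad(q<1),\qquad \theta_k=\frac{(k-\frac12)\pi}{H+O(1)}\quad(q=1).$$

*Proof.* Put $\eta_p(\theta)=\arctan\frac{p\sin\theta}{1-p\cos\theta}$. The sequence $v_r=\sin(r\theta+\eta_p)$ satisfies $v_0=pv_1$. It also satisfies $v_{H+1}=qv_H$, and hence gives an eigenvector, if
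$$(H+1)\theta+\eta_p(\theta)+\eta_q(\theta)=k\pi.$$
The left side tends to a value at most $\pi/2$ as $\theta\to0$, and to $(H+1)\pi$ as $\theta\to\pi$. The smallest solutions for $k=1,\dots,H$ thus exist and increase strictly, so they account for all eigenvalues. The estimates follow from $0\le\eta_p(\theta)\le p\theta/(1-p)$ for $p<1$, and from $\eta_1(\theta)=(\pi-\theta)/2$. ∎

For any positive mixture $f(d)=\int_{(0,1)}x^d\,d\nu$, both summands of $A^{\rm sc}$ in (2) are positive semidefinite. In particular,
$$\omega_L=\lambda_2^{\rm sc}\quad\text{for mixtures of exponentials.}\tag{7}$$

### A.5 Proof of Theorem 2: resolved depth

Since $\mu_h$ increases with $h$, in each case it suffices to locate where it crosses $\omega_L$. Positive scaling of $f$ does not affect $D_L$, so we take $\alpha=1$.

**Item 1: general kernels.** Theorem 1 gives $\mu_L>\omega_L$. The anti-triangular construction in A.3 with $j=1$ gives $\lambda_2^{\rm sc}>\mu_{L-1}$.

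**Item 2: mixtures below the threshold.** Here $0<y<1$ and $\gamma>1$. Define
$$g_0(n)=\int\gamma\,(y^n-1)\,d\nu.$$
This is finite, since $\gamma(1-y^n)\le n$, and it is strictly decreasing. By (5), $A^{(h)}_{rs}=g_0(|r-s|)-g_0(r+s)$. Thus $A^{(h)}$ is also the split block for branching number $1$ and kernel $g_0$.

Take $h=\lceil L/2\rceil$ and a nonzero $v\in\mathbb R^{L+1}$ with $\sum_lv_l=0$. By (5),
$$v^\top A^{\rm sc}v=\sum_{l,m}g_0(|l-m|)v_lv_m-\int(\gamma-1)\Big(\sum_lv_ly^l\Big)^2d\nu.$$
Extend $v$ by zero to the path $\{0,\dots,2h\}$. Lemma 2 with branching number $1$ bounds the first term by $\mu_h\|v\|^2$. If equality holds, then $v_h=0$ and $v_{h\pm r}=\pm t\varphi_r$ with $t\ne0$. In that case
$$\sum_lv_ly^l=t\sum_r\varphi_r(y^{h+r}-y^{h-r})\ne0\qquad(0<y<1),$$
so the integral is positive. In either case $v^\top A^{\rm sc}v<\mu_h\|v\|^2$. Courant–Fischer and (7) give $\omega_L<\mu_h$, whence $D_L\ge L-h+1=\lfloor L/2\rfloor+1$.

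**Item 3: all rapidly decaying kernels.** Put
$$g(n)=\sum_{j\ge0}a_{n+2j},\qquad \sigma(t)=g(0)+2\sum_{n\ge1}g(n)\cos nt.$$
Then $g(n)>0$ and $\sum n^4g(n)<\infty$. Telescoping gives $b^{n/2}f(n)=\sum_{j\ge0}b^{-j}a_{n+2j}$. Substituting $a_n=g(n)-g(n+2)$ in (2), we obtain
$$A^{(h)}_{rs}=g(|r-s|)-g(r+s),\qquad A^{\rm sc}_{lm}=g(|l-m|)-(b-1)\sum_{j\ge1}b^{-j}g(l+m+2j).$$
Equivalently, with $V(t)=\sum_rv_re^{irt}$, each block satisfies
$$v^\top Av=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(t)\Big(|V(t)|^2-\operatorname{Re}\big(R(t)V(t)^2\big)\Big)dt.\tag{8}$$
Here $R=1$ for split blocks, and $R(t)=(b-1)e^{2it}/(b-e^{2it})$ for the scaling block.

Formula (8) defines a linear map from continuous even real functions to symmetric matrices. Since $|R|\le1$, it sends nonnegative functions to positive semidefinite matrices. It sends $1$ to the identity and $2\cos t$ to the adjacency matrix of a path.

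Let $\xi(t)=2-2\cos t$, $\kappa=\sum n^2g(n)$ and $\Delta(t)=\sigma(0)-\sigma(t)$. Using $1-\cos nt\le n^2(1-\cos t)$ and the finite fourth moment, we have
$$g(1)\xi\le\Delta\le\kappa\xi,\qquad \Delta=\kappa\xi+O(\xi^2).$$
Hence $\kappa/\Delta-1/\xi\le C$ on $(0,\pi]$ for some $C>0$. This gives
$$\sigma(0)-\kappa\xi\ \le\ \sigma\ \le\ \sigma(0)-\frac{\kappa\xi}{1+C\xi}.$$

Choose $y\in(0,1)$ with $y/(1-y)^2=C$. The exponential kernel with this $y$ has symbol $(1-x^2)/(1+y^2-2y\cos t)$, a positive multiple of $1/(1+C\xi)$. The upper bound above is an increasing affine function of that symbol. By (6), (8) and monotonicity of eigenvalues, a block $A$ of size $H$ therefore satisfies
$$\sigma(0)-\kappa\,\xi\Big(\frac{k\pi}{H+1}\Big)\le\lambda_k(A)\le\sigma(0)-\frac{\kappa\,\xi(\theta_k)}{1+C\xi(\theta_k)},$$
with $\theta_k=k\pi/(H+O(1))$ from Lemma 3. Taking $k=1,2$ yields
$$\mu_h=\sigma(0)-\frac{\kappa\pi^2}{h^2}+O(h^{-3}),\qquad \omega_L=\sigma(0)-\frac{4\kappa\pi^2}{L^2}+O(L^{-3}).$$
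The crossing is at $h=L/2+O(1)$.

**Item 4: a single exponential.** The case $y<1$ follows from item 3. By (6), the eigenvalues of all blocks are one common increasing function of the eigenvalues of the matrices $J_H(p,y)$.

For $y=1$, Lemma 3 assigns $\mu_h$ the angle $\pi/(2h+O(1))$ and $\omega_L$ the angle $3\pi/(2L+O(1))$. The crossing is at $h=L/3+O(1)$.

For $y>1$, the matrix $J_H(p,y)$ is a rank-one perturbation of $J_H(p,0)$, whose spectrum lies below $2$. Its second eigenvalue is therefore below $2$. On the other hand, the positive vector $v_r=r$ satisfies $J_h(0,y)v\ge2v$ entrywise once $h\ge1/(y-1)$. For all such $h$,
$$\omega_L<\frac{1-x^2}{(y-1)^2}\le\mu_h.\tag{9}$$

**Items 5 and 6: slow decay.** Both kernels are positive mixtures of exponentials, since
$$(1+d)^{-\beta}=\Gamma(\beta)^{-1}\int_0^1x^d(\log(1/x))^{\beta-1}dx.$$
For any such mixture, $A^{(h)}$ is positive semidefinite. Its last diagonal entry and its trace give
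$$a_{2h-2}\le\mu_h\le\sum_{t=0}^{h-1}(h-t)a_{2t}.\tag{10}$$
Also, $\lambda_2^{\rm sc}$ is at least the smaller eigenvalue of the last $2\times2$ principal submatrix of the second summand in (2). Bounding that eigenvalue below by determinant over trace gives
$$\omega_L\ge b^L\,\frac{f(2L-2)f(2L)-f(2L-1)^2}{f(2L-2)+bf(2L)}.\tag{11}$$

For item 5, inequality (10) gives $\mu_h\asymp(bx_1^2)^h$, and the right side of (11) has order $(bx_2^2)^L$. Conversely, the scaling block for $x_1^d$ has bounded second eigenvalue by (9), and the one for $x_2^d$ has trace $O((bx_2^2)^L)$. Weyl's inequality and (7) give $\omega_L\asymp(bx_2^2)^L$. Taking logarithms proves item 5.

For item 6, inequality (10) gives $\mu_h\asymp b^hh^{-\beta-1}$, and the right side of (11) has order $b^LL^{-\beta-2}$. We prove a matching upper bound for $\omega_L$.

Fix $x_0\in(b^{-1/2},1)$. The entries of $A^{\rm sc}$ are nonnegative and increase with $x$, so the range $x\le x_0$ contributes norm $O((bx_0^2)^L)$. For $x>x_0$, the coefficient $\gamma$ is bounded, so the term $\gamma y^{|l-m|}$ in (5) contributes norm $O(Lb^{L/2})$. Both contributions are $o(b^LL^{-\beta-2})$.

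What remains is $\int_{x>x_0}(1-\gamma)z_xz_x^\top d\nu$, where $z_x=(b^{l/2}x^l)_{l=0}^L$. For a unit vector $v\perp z_1$,
$$(z_x^\top v)^2\le\|z_x-x^Lz_1\|^2\le\sum_{l=0}^Lb^l(L-l)^2x^{2l}(1-x)^2.$$
Moreover,
$$\int x^{2l}(1-x)^2d\nu=f(2l)-2f(2l+1)+f(2l+2)=O((1+l)^{-\beta-2}).$$
Summing over $l$ and applying Courant–Fischer and (7) gives $\omega_L=O(b^LL^{-\beta-2})$. The crossing is therefore at $L-h=\log_bL+O(1)$. ∎

## Appendix B. Proofs for arbitrary trees

### B.1 Proof of Theorem 3: coarse-to-fine structure without symmetry

**Item 1.** For $i,j\in T(c)$ we have $\operatorname{dist}(i,j)\le\operatorname{dist}(i,u)+\operatorname{dist}(u,j)-2$, so $K^c_{ij}>0$. If $c'$ is a proper descendant of $c$, then $K^c_{ij}>K^{c'}_{ij}$ on $T(c')$, because the subtracted term is evaluated at a larger distance. Testing $K^c$ on the positive eigenvector of $K^{c'}$, extended by zero, gives $\rho_c>\rho_{c'}$.

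In a spherically symmetric tree, the positive eigenvector of $K^c$ depends only on depth, by uniqueness. Equation (1) then identifies $\rho_c$ with the leading split eigenvalue.

**Item 2.** The maximal branches of strength at most $\tau$ are disjoint. Any $z$ in the range of $Q_\tau$ is a sum of vectors $z^c$ supported on these branches, each with zero sum on every level. By (1), $Mz^c=K^cz^c$, extended by zero. Since $\|K^c\|=\rho_c\le\tau$, we get $\|Q_\tau M\|=\|MQ_\tau\|\le\tau$. Finally, $v=Mv'$ for some $v'$ with $\|v'\|\le\|v\|/\lambda$.

**Item 3.** Take $\alpha=1$. Let $U_{iw}=x^{\operatorname{dist}(i,w)}$ if $w$ is $i$ or an ancestor of $i$, and $U_{iw}=0$ otherwise. Telescoping as in Lemma 1 gives $M=U\Lambda U^\top$, where $\Lambda$ is diagonal with entry $1$ at the root $o$ and $1-x^2$ elsewhere. Thus $M$ is positive definite, and we recover the inverse formula of [10]:
$$z^\top M^{-1}z=z_o^2+\frac1{1-x^2}\sum_{i\ne o}(z_i-xz_{\operatorname{parent}(i)})^2.\tag{12}$$

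For $i\in T(c)$, put $q_i=x^{\operatorname{dist}(i,u)}$. Subtract $q_i$ times row $u$ of $Mv=\lambda v$ from row $i$. All columns outside $T(c)$ cancel, leaving
$$(\lambda I-K^c)\,v|_{T(c)}=\lambda v_u\,q.$$
If $\lambda>\rho_c$, the inverse of $\lambda I-K^c$ has positive entries by its Neumann series. So $v_u\neq0$, and $v$ has the sign of $v_u$ throughout $T(c)$.

If $\lambda<\rho_c$, pair the equation with the positive eigenvector $\varphi$ of $K^c$:
$$(\lambda-\rho_c)\,\varphi^\top v|_{T(c)}=\lambda v_u\,\varphi^\top q.$$
If $v\ge0$ on $T(c)\cup\{u\}$, both sides must vanish, which forces $v=0$ there. The same applies to $-v$. ∎

### B.2 Proof of Theorem 4: exact splitting characterizes exponential decay

Changing the diagonal value of $M$ shifts all eigenvalues equally and preserves the eigenvectors. We use this freedom below. The implication (b) ⇒ (c) is immediate.

**(a) implies (b).** This is the classical argument for acyclic matrices [11]. We may take $f(d)=x^d$ for all $d\ge0$. Let $Mv=\lambda v$, and suppose $v$ cuts $m\ge1$ edges. By (12), the off-diagonal entries of $W=M^{-1}-\lambda^{-1}I$ are negative on edges and zero elsewhere.

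Delete the cut edges. The vector $v$ is nonzero on each of the $m+1$ resulting components. Let $t$ be constant on each component and zero on one chosen component, and put $z_i=t_iv_i$. Since $Wv=0$,
$$z^\top Wz=-\sum_{ij\text{ cut}}W_{ij}v_iv_j(t_i-t_j)^2,$$
which is negative unless $t=0$. Hence $M$ has at least $m$ eigenvalues greater than $\lambda$. If $\lambda$ is the $k$-th largest, then $m\le k-1$.

**(c) implies (a).** We first construct trees whose second eigenvector can be controlled.

*Step 1: two large groups of leaves.* Fix a finite tree $C$ with nodes $p_1,p_2$ at distance $\ell\ge3$. Attach $n_a$ new leaves to $p_a$, for $a=1,2$. Set the diagonal of $M$ equal to $f(2)$, and let $M_C$ be the restriction of $M$ to $C$. For $i\in C$, put $F_a(i)=f(\operatorname{dist}(i,p_a)+1)$.

For $r$ in the interval
$$I_\ell=\Big(\frac{f(\ell+2)}{f(2)},\frac{f(2)}{f(\ell+2)}\Big)$$
and $\varepsilon$ near zero, define
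$$v=(I-\varepsilon M_C)^{-1}(F_1-rF_2),$$
$$u_1=f(2)-rf(\ell+2)+\varepsilon F_1^\top v,\qquad u_2=f(\ell+2)-rf(2)+\varepsilon F_2^\top v.$$
At $\varepsilon=0$ we have $u_1>0>u_2$. Suppose that $\varepsilon>0$ and
$$n_1=\frac1{\varepsilon u_1},\qquad n_2=-\frac r{\varepsilon u_2}.\tag{13}$$
Substitution shows that the vector equal to $v$ on $C$ and to $u_a$ on the $a$-th leaf group is an eigenvector of $M$, with eigenvalue $\lambda=1/\varepsilon$.

To solve (13), consider the smooth map $(r,\varepsilon)\mapsto(-ru_1/u_2,\ \varepsilon u_1)$, whose value must be $(n_2/n_1,1/n_1)$. At $\varepsilon=0$ its first coordinate is
$$\chi(r)=\frac{f(2)-rf(\ell+2)}{f(2)-f(\ell+2)/r},\qquad \chi'(r)<0.$$
Its Jacobian determinant there is $\chi'(r)u_1\ne0$. Fix $r_0\in I_\ell$, and take any integers with $n_1\to\infty$ and $n_2/n_1\to\chi(r_0)$. By the inverse function theorem, (13) is eventually solvable, with $(r,\varepsilon)\to(r_0,0)$. Moreover, $v$ is a smooth function of $(n_2/n_1,1/n_1)$ near $(\chi(r_0),0)$, and
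$$v\to F_1-r_0F_2.\tag{14}$$

We claim that $\lambda$ is eventually the second largest eigenvalue, and is simple. The matrix $M$ annihilates zero-sum vectors supported on either leaf group. On their orthogonal complement, use the basis of nodes of $C$ and normalized group indicators. In this basis, $\varepsilon M$ converges to $0\oplus Z^{1/2}GZ^{1/2}$, where
$$G=\begin{pmatrix}f(2)&f(\ell+2)\\f(\ell+2)&f(2)\end{pmatrix},\qquad Z=\operatorname{diag}(1/u_1,-r_0/u_2),$$
with $u_1,u_2$ evaluated at $(r_0,0)$. The matrix $Z^{1/2}GZ^{1/2}$ has positive entries. It has eigenvalue $1$ with the sign-changing eigenvector $Z^{1/2}(u_1,u_2)^\top$, so its other eigenvalue exceeds $1$. Thus $1$ is the simple second eigenvalue of the limit, which proves the claim.

Since $u_1>0>u_2$, the eigenvector has opposite signs on the two leaf groups. Let $z$ be the neighbor of $p_1$ on the path to $p_2$.

*Step 2: the kernel is exponential for $d\ge2$.* Put $R_s=f(s+2)/f(s+3)$, and suppose $R_t\ne R_0$ for some $t$. Take $\ell=3$. Let $C$ be the path from $p_1$ to $p_2$, with a further path $z=z_0,z_1,\dots,z_t$ attached.

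We have $R_0\in I_3$. Choose $r_0\in I_3$ strictly between $R_0$ and $R_t$, avoiding the finitely many values for which $F_1-r_0F_2$ has a zero entry. By (14),
$$v(z_s)\to f(s+2)-r_0f(s+3).$$
For large $n_1$, the eigenvector has no zero entries and has opposite signs at $z_0$ and $z_t$. It cuts an edge of the attached path, and another edge on a path joining the two leaf groups. This contradicts (c).

Hence $R_s$ is constant. After rescaling, $f(d)=x^d$ for all $d\ge2$, with $0<x<1$.

*Step 3: the value at distance one.* Suppose $f(1)=x+\delta$ with $\delta\ne0$. Let $C$ be a path of length $\ell$ from $p_1$ to $p_2$, with one extra leaf $w$ attached to $z$. Let $z'$ be the next node after $z$ toward $p_2$. Take $r_0=x^{2-\ell}\in I_\ell$. By (14),
$$v_z\to0,\qquad v_w\to0,\qquad v_{p_1}\to x+\delta-x^3,\qquad v_{z'}\to x^3-x<0.$$

Subtract $x$ times row $z$ of the eigenvalue equation from row $w$. All columns cancel exactly, except those of $z,w,p_1,z'$. The last two have coefficient $f(2)-xf(1)=-x\delta$. Therefore
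$$\lambda v_w=x(\lambda v_z-\delta^2)+o(1).\tag{15}$$
It remains to choose the integers so that $\lambda v_z$ lies well inside $(0,\delta^2)$.

At $\varepsilon=0$ we have $v_z=x^2-rx^\ell$ and $\chi(r)=(1-rx^\ell)/(1-x^\ell/r)$. Thus $|\chi'|\ge x^\ell$ and $0<|\partial v_z/\partial\chi|\le1$. Also $\lambda/n_1=u_1\to x^2-x^4\in(0,1)$. Put
$$\chi_\ell:=\chi(r_0)=\frac{1-x^2}{1-x^{2\ell-2}},\qquad \zeta:=n_2-\chi_\ell n_1.$$
Expand $v_z$ to first order in $(n_2/n_1,1/n_1)$ about $(\chi_\ell,0)$. For fixed $\ell$ and bounded $\zeta$, this gives
$$\lambda v_z=\kappa_\ell\zeta+\kappa'_\ell+o(1),\qquad 0<|\kappa_\ell|\le1,$$
with constants $\kappa_\ell,\kappa'_\ell$. The condition $\kappa_\ell\zeta+\kappa_\ell'\in[\delta^2/3,2\delta^2/3]$ therefore defines a bounded interval of $\zeta$ of length at least $\delta^2/3$, whatever the value of $\ell$.

The numbers $\chi_\ell$, for $\ell\ge3$, are distinct and lie in $(0,1)$. So we may fix $\ell$ such that $\chi_\ell$ is irrational or has reduced denominator greater than $3/\delta^2$. In either case, $n_2-\chi_\ell n_1$ falls in the required interval for integer pairs with $n_1$ arbitrarily large.

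For these trees, (15) eventually gives $v_w<0<v_z$, while $v_{z'}<0$. The second eigenvector cuts both $zw$ and $zz'$, contradicting (c). Hence $\delta=0$, and (a) holds. ∎
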